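# DUET: Optimal Non-Euclidean Distributed Optimization with Two Clients per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Many distributed learning problems are nonsmooth, and are well conditioned only in a non-Euclidean norm. Two tools reduce their cost: 1) mirror maps, which remove the dimension from the rates, and 2) partial participation (PP), which lets most clients stay idle. In the Euclidean norm, minimizing the average of $n$ Lipschitz convex functions to accuracy $\epsilon$ takes about $\sqrt n/\epsilon$ local solves. In other norms the answer has been unknown, because this result combines smoothing with acceleration, and one of the two degrades. We introduce DUET, which contacts two random clients per round and needs $\mathcal O(n^{1-1/q}/\epsilon)$ rounds in every UMD space of cotype $q$, whatever the dimension. With a matching lower bound, this determines the complexity in the $\ell_p$ and Schatten-$p$ norms: it is $\Theta(\sqrt n/\epsilon)$ for $1<p\le2$ and $\Theta(n^{1-1/p}/\epsilon)$ for $2\le p<\infty$. On the simplex in $\mathbb R^d$, a closed-form variant with local training needs $\mathcal O(\sqrt n\log d/\epsilon)$ rounds. This is optimal under uniform sampling, including the logarithm.

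## 1 Introduction

In federated learning, a server trains a model with the help of clients that keep their data to themselves. Local computation is cheap compared with reaching a client, so the quantity to minimize is the **number of client calls**.

Two principles are known to reduce it. 1) **Partial participation (PP)** contacts a few clients at a time, and corrects for the absent ones with control variates. 2) **Non-Euclidean geometry** measures distances in a norm suited to the model, such as the $\ell_1$ norm for histograms or a Schatten norm for matrices, and so avoids polynomial factors of the dimension.

For nonsmooth functions, however, the two benefits have not been obtained together. The methods that make the best use of PP rely on the Euclidean proximity operator, and pay for the dimension in other norms. Stochastic mirror descent respects the geometry, but its number of calls grows at least as $\epsilon^{-2}$.

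We close this gap with DUET. Our starting point is the mechanism behind TAMUNA [7]. Its analysis lets every client perform a local computation, although only a random cohort really does so. This works because the local models are overwritten after each round, the control variates sum to zero, and the differences within a cohort of two carry information about the whole population. We carry this mechanism over to normed spaces, and find that **the cost of having $n$ clients is determined by the cotype of the norm**.

### 1.1 Formalism

Let $X$ be a finite-dimensional normed space with dual $X^*$, and let $\mathcal X$ be a nonempty compact convex subset of its unit ball. A server and $n\ge2$ clients want to solve

$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

Every $f_i$ is convex and 1-Lipschitz on $\mathcal X$, and equals $+\infty$ outside. Other radii and Lipschitz constants follow by rescaling $\epsilon$. We assume neither smoothness nor similarity of the $f_i$. We denote a solution by $x^\star$, and seek $\tilde x\in\mathcal X$ with $\mathbb Ef(\tilde x)-f(x^\star)\le\epsilon$.

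Fix $q\in[2,\infty)$, let $q':=q/(q-1)$, and write $\|\xi\|_{L^q}:=(\mathbb E\|\xi\|^q)^{1/q}$. Two classical constants describe the norm.

- The **cotype constant** $C$ is the smallest number such that $(\sum_i\|x_i\|^q)^{1/q}\le C\|\sum_i\sigma_ix_i\|_{L^q}$ for all finite families in $X$, where the $\sigma_i$ are independent uniform signs.
- The **UMD constant** $\beta\ge1$ (for unconditional martingale differences) is the smallest number such that $\|\sum_t\theta_t\xi_t\|_{L^q}\le\beta\|\sum_t\xi_t\|_{L^q}$ for all finite martingale difference sequences in $X$ and all numbers $\theta_t\in[-1,1]$.

The UMD inequality also holds in $X^*$, with exponent $q'$ and the same $\beta$ [13, Chapter 4]. For the $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$ and $q=\max(p,2)$, both constants are bounded in terms of $p$ alone [13, 25].

### 1.2 A Model of Client Calls

In one **call**, the server specifies a closed convex function $\psi$ whose domain meets $\mathcal X$. Client $i$ returns the minimizer $\hat x$ of $f_i+\psi$, with ties broken by least Euclidean norm. This covers subgradient queries and all Bregman proximal steps.

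Our lower bounds allow the client to reveal also $f_i(\hat x)$ and the whole subdifferential $\partial f_i(\hat x)$. Our algorithms use at most one subgradient per call. The **call complexity** is the number of calls needed to reach accuracy $\epsilon$, in the worst case over $\mathcal X$ and the $f_i$. Computation and downlink communication are not charged in this model. The algorithm of Section 4.2 is efficient in both.

## 2 Related Work

### 2.1 Partial Participation (PP)

Woodworth and Srebro [26] settled the Euclidean case. For $n\lesssim\epsilon^{-2}$, the number of proximal calls is $\sqrt n/\epsilon$, up to an additive $\widetilde{\mathcal O}(n)$ term. Their method replaces every $f_i$ by its Moreau envelope and applies accelerated variance reduction. Randomized primal–dual methods [3, 6, 8] give another route in Euclidean spaces. TAMUNA [7] combines such updates with local training and compression, for smooth strongly convex functions.

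### 2.2 Non-Euclidean Geometry

Stochastic mirror descent [18, 20] needs $\mathcal O(\epsilon^{-\max(p,2)})$ calls in $\ell_p$. The Euclidean argument does not transfer to these norms. For $p>2$, the optimal rate of smooth minimization is slower than $1/T^2$ [12, 19]. For $p<2$, dimension-free smoothing gives only Hölder continuous gradients. On the simplex, one can aim for smoothness relative to the entropy, but this class admits no acceleration [2].

### 2.3 Area Convexity and Martingale Methods

Sherman [22] obtained $\widetilde{\mathcal O}(1/\epsilon)$ iterations for box–simplex games with a regularizer that couples the primal and dual variables. His area convexity was applied to Wasserstein barycenters [9], an instance of (1), and extended to the spectraplex [14]. These methods update all blocks at every iteration. Sidford and Tian [23] developed randomized coordinate methods with adaptive weights for $\ell_\infty$ regression.

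Turning a martingale inequality into a potential function is Burkholder's method [5]. It has been used to construct mirror maps [24] and, in UMD spaces, adaptive online learners [11].

### 2.4 The Missing Piece: PP in a General Norm

To our knowledge, the joint dependence of the call complexity on $n$ and $\epsilon$ was unknown for every $p\ne2$. Table 1 compares our rates with what the existing techniques give.

**Table 1.** Number of calls, up to factors depending on $p$. Additive $\widetilde{\mathcal O}(n)$ terms are omitted.

| Method | $\ell_p$, $1<p\le2$ | $\ell_p$, $2\le p<\infty$ | simplex |
|---|---|---|---|
| Mirror descent [20] | $\epsilon^{-2}$ | $\epsilon^{-p}$ | $\log d/\epsilon^2$ |
| Euclidean method [26] | $d^{1/p-1/2}\sqrt n/\epsilon$ | $d^{1/2-1/p}\sqrt n/\epsilon$ | $\sqrt{dn}/\epsilon$ |
| Smoothing and [19] | $n\epsilon^{-2p/(3p-2)}$ | $n\epsilon^{-2p/(p+2)}$ | – |
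| Area convexity (a) | – | – | $\widetilde{\mathcal O}(n/\epsilon)$ |
| **DUET** | $\sqrt n/\epsilon$ | $n^{1-1/p}/\epsilon$ | $\sqrt n\log d/\epsilon$ |
| **Lower bound** | $\sqrt n/\epsilon$ | $n^{1-1/p}/\epsilon$ | $\sqrt n\log d/\epsilon$ (b) |

(a) For problems with bilinear structure, as in [9]. (b) For uniformly sampled clients.

## 3 Challenges and Contributions

### 3.1 Primal versus Dual Geometry: A Moving Mirror Map

The model lives in $X$ and the control variates live in $X^*$. A local step must pay for the change in both. With fixed regularizers, the usual proof needs a strongly convex function of bounded range on each unit ball, and this forces $X$ to be nearly Euclidean.

We follow Sherman in coupling the two variables, and build the regularizer by Burkholder's method. The new requirement, caused by PP, is that a move of the model be paired with a move of *one* control variate, which can be any of them. The moves of the model are then divided among the clients. Cotype bounds the total size of the parts, and this gives the factor $n^{1-1/q}$.

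### 3.2 A Moving Mirror Map versus PP: The Role of the Second Client

As in TAMUNA, the analysis involves *ghost* answers, which the idle clients would have returned. We must bound the sampling noise between the ghost and actual answers. In the Euclidean case, an auxiliary sequence in the proof does this [3, 18]. Here the mirror map has to adapt to the noise, which the server cannot observe.

The second client resolves this. The difference between two independent answers is observable, and the hidden noise is a martingale transform of these differences. The UMD inequality transfers a bound from the former to the latter.

## 4 Proposed Algorithm DUET

Every round has two *seats*, and client $i$ has a memory $z_{i,s}\in X$ for each seat $s\in\{1,2\}$. Let $I:=[n]\times\{1,2\}$, and define

$$\mathcal H:=\Big\{\mathbf h\in(X^*)^I:\sum_{\iota\in I}h_\iota=0\Big\},\qquad|\mathbf h|:=\Big(\sum_\iota\|h_\iota\|_*^{q'}\Big)^{1/q'},$$

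$$U(x,\mathbf h):=\frac{\|x\|^q}{q}+\frac{|\mathbf h|^{q'}}{q'},\qquad\Lambda:=32C\beta^2.$$

DUET uses a convex function $R$ on $X\times\mathcal H$ with $\Lambda U\le R\le2\Lambda U$. It is defined in (3) and depends only on the norm, $q$ and $n$.

> **Algorithm 1 (DUET).** Input: stepsize $\gamma>0$. Initialize $S:=0\in X^*$ and $\mathbf z:=0\in X^I$. For $t=0,\dots,T-1$:
>
> 1. Let $(\bar x,\mathbf h)$ maximize $\langle S,x\rangle+\langle\mathbf k,\mathbf z\rangle-R(x,\mathbf k)$ over $(x,\mathbf k)\in X\times\mathcal H$, and let $\Phi$ be the maximum. Set
> $$D(x,\mathbf k):=\Phi-\langle S,x\rangle-\langle\mathbf k,\mathbf z\rangle+R(x,\mathbf k),$$
> $$\phi(b):=\tfrac12\min_{\mathbf k\in\mathcal H}D(\bar x+b,\mathbf k),\qquad\bar h_l:=\tfrac12(h_{l,1}+h_{l,2}).$$
> 2. Draw two clients $i,j$ independently and uniformly.
> 3. Each client $l\in\{i,j\}$ returns
> $$\hat x_l\in\arg\min_x\ \gamma f_l(x)-\langle\bar h_l,x\rangle+\phi(x-\bar x),$$
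> and a vector $a_l\in\partial\phi(\hat x_l-\bar x)$ with $\bar h_l-a_l\in\gamma\partial f_l(\hat x_l)$.
> 4. Add $\frac12(a_i+a_j)$ to $S$. Add $\frac12(\bar x-\hat x_i)$ to $z_{i,1}$ and $\frac12(\bar x-\hat x_j)$ to $z_{j,2}$.
>
> Output the average $\tilde x$ of the $T$ points returned in the first seat.

The extrema in step 1 are attained because $R\ge\Lambda U$. The function $\phi$ is finite and convex, so $a_l$ exists by the sum rule. All choices are made by fixed rules that do not depend on the seat. Idle clients compute nothing, and their memories are untouched.

**Theorem 1 (dimension-free convergence).** *With $\gamma=1/(8\beta n^{1-1/q})$, DUET satisfies, for every $T\ge1$,*

$$\mathbb Ef(\tilde x)-f(x^\star)\le\frac{512\,C\beta^3\,n^{1-1/q}}{T}.$$

The proof is in Appendix A. We first show that a Lyapunov function pays for the suboptimality of all $n$ ghost answers. We then show that its final value bounds their distance to the output.

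**Remark (implementation).** We do not claim that $R$ can be evaluated efficiently. Also, describing $\phi$ to a client requires the state $(S,\mathbf z)$, or access to the past messages. Theorem 1 is a statement about calls and uplink communication.

### 4.1 Call Complexity

Let $\ell_q^m(\ell_2^k)$ be $(\mathbb R^k)^m$ with the norm $(\sum_a\|x_a\|_2^q)^{1/q}$.

**Theorem 2 (lower bound).** *Let $T\ge n\ge2$, $m=\lfloor n/2\rfloor$ and $k=2^{16}T^6$. Suppose that $\ell_q^m(\ell_2^k)$ embeds linearly in $X$ with distortion at most 2. Then there is a set $\mathcal X$ such that every randomized algorithm making $T$ calls, even to adaptively chosen clients, has expected error at least $n^{1-1/q}/(576\,T)$ on some instance of (1).*

The space $\ell_2^k$ embeds with distortion 2 in $\ell_p^N$ for some $N=\mathcal O_p(k^{\max(1,p/2)})$ [10]. For $p\le2$, we embed $\ell_2^{mk}$ in this way. For $p>2$, we use $m$ disjoint blocks of coordinates. Since the Schatten-$p$ class contains $\ell_p$ as the diagonal matrices, we obtain our main result.

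**Corollary 3 ($\ell_p$ and Schatten-$p$ norms).** *Fix $1<p<\infty$, and let $q=\max(p,2)$ and $\epsilon\le n^{-1/q}/600$. If the dimension exceeds a polynomial in $1/\epsilon$ depending only on $p$, the call complexity is*

$$\boxed{\ \Theta_p\!\left(\frac{n^{1-1/\max(p,2)}}{\epsilon}\right).\ }$$

At the end of this range, where $n\asymp\epsilon^{-q}$, the rate meets that of mirror descent. Choosing the clients brings at most a constant factor over sampling them uniformly.

The exponent of $n$ can be identified much more generally. Let $E$ be an infinite-dimensional Banach space with finite UMD constant. Let $q_E$ be the infimum of the $q$ for which its cotype constant is finite. By the Maurey–Pisier theorem [17], $E$ contains almost isometric copies of $\ell_{q_E}^N$ for all $N$.

**Corollary 4 (every UMD space).** *For $\epsilon\le n^{-1/q_E}/600$, the worst-case call complexity over the finite-dimensional subspaces of $E$ is $\Omega(n^{1-1/q_E}/\epsilon)$. It is $\mathcal O_{E,q}(n^{1-1/q}/\epsilon)$ for every $q>q_E$.*

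**Remark (trace norm).** On $d\times d$ matrices with $d\ge3$, the trace norm is within a factor $e$ of the Schatten norm with $p=1+1/\log d$. For this norm and $q=2$, we have $C=\mathcal O(1)$ [25] and $\beta=\mathcal O(\log d)$ [21; 13, Chapter 4]. So $\mathcal O(\sqrt n\log^3d/\epsilon)$ calls suffice, in particular over density matrices.

### 4.2 The Simplex: A Closed-Form Variant with Local Training

Let $\mathcal X$ be the simplex in $\mathbb R^d$, $d\ge2$, with the $\ell_1$ norm. Here the moving geometry can be summarized by one vector $w$, the running coordinatewise maximum of the model. Operations on vectors are coordinatewise, and $|z_{\cdot k}|:=(\sum_lz_{l,k}^2)^{1/2}$.

> **Algorithm 2 (Entropic DUET).** Input: $\alpha\in[0,1]$. Set $r:=1/100$, $\eta:=1/40$ and $\gamma:=r/\sqrt n$. Initialize $\bar x:=w:=\mathbf 1/d$ and $z_1:=\dots:=z_n:=0$. For $t=0,\dots,T-1$:
>
> 1. Draw $i,j$ independently and uniformly. Define $h_{l,k}:=z_{l,k}/\max(w_k,|z_{\cdot k}|/r)$.
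> 2. Each client $l\in\{i,j\}$ draws $L\ge1$ from the geometric law of mean $1/\alpha$. Starting from $x^0:=\bar x$, it iterates
> $$x^{\ell+1}\propto\big(x^\ell\,\bar x^{\alpha}\,e^{2\alpha(h_l-\gamma g^\ell)}\big)^{1/(1+\alpha)}$$
> and returns $\hat x_l:=x^L$. Here $g^\ell$ is an unbiased stochastic subgradient of $f_l$ at $x^\ell$, with $\|g^\ell\|_\infty\le1$. If $\alpha=0$, the client instead returns the minimizer of $\gamma f_l(x)-\langle h_l,x\rangle+\mathrm{KL}(x|\bar x)$.
> 3. Set $y:=\frac12(\hat x_i+\hat x_j)$. For $l\in\{i,j\}$, add $\eta(y-\hat x_l)$ to $z_l$.
> 4. Set $\bar x:=\min(\lambda y,\sqrt{\lambda yw})$, with $\lambda>0$ chosen so that the entries sum to one. Then set $w:=\max(w,\bar x)$.
>
> Output the average $\tilde x$ of the $T$ points $y$.

Step 3 is TAMUNA's update for a cohort of two, without compression. If the active clients also upload their $z_l$, the server can maintain the norms $|z_{\cdot k}|$. A round then transmits $\mathcal O(d)$ numbers in each direction, and $\lambda$ is found by sorting the ratios $y_k/w_k$.

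**Theorem 5 (convergence on the simplex).** *Entropic DUET satisfies*

$$\mathbb Ef(\tilde x)-f(x^\star)\le\frac{300\sqrt n\log d}{T}+\frac{\alpha}{25\sqrt n}.$$

With $\alpha=0$, this gives $\mathcal O(\sqrt n\log d/\epsilon)$ calls. For $n\le\epsilon^{-2}$, the choice $\alpha=\epsilon\sqrt n$ keeps the same order of rounds. It uses $\mathcal O(\log d/\epsilon^2)$ stochastic subgradients in expectation, as does mirror descent.

One might expect a factor $\sqrt{\log d}$, the radius of the simplex for the entropy. The full logarithm is in fact needed.

**Theorem 6 (sharpness of the logarithm).** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $T\ge n\log d\,\log(n\log d)$ and $d\ge C_0T^{C_0}$. Then every algorithm whose $T$ calls go to independent uniform clients has expected error at least $c_0\sqrt n\log d/T$ on some instance over the simplex.*

## 5 Conclusion

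We determined the number of client calls needed for nonsmooth convex optimization in the $\ell_p$ and Schatten-$p$ norms for $1<p<\infty$, and on the simplex under uniform sampling. In every UMD space, the exponent of $n$ is given by the cotype, and two random clients per round attain it.

Three questions remain. The first is to find efficiently computable regularizers beyond the simplex. The second is to close the gap of $\log^2d$ for the trace norm under uniform sampling. The third is whether choosing the clients adaptively reduces the logarithm on the simplex.

# Appendix

## A Proof of Theorem 1

### A.1 The Regularizer $R$

A *walk* from $\omega_0\in X\times\mathcal H$ is a finite sequence

$$\omega_t=(x_t,\mathbf h_t)=\omega_{t-1}+\varepsilon_t(u_t,\mathbf k_t)+\varepsilon'_t(u'_t,\mathbf k'_t),\qquad t=1,\dots,N,$$

together with labels $\iota_t\in I$. The $\varepsilon_t,\varepsilon'_t$ are independent uniform signs. The two directions at step $t$, which lie in $X\times\mathcal H$, and the label are functions of the signs of earlier steps. The *payoff* of the walk is $P:=\mathbb E\sum_t\langle k'_{t,\iota_t},u_t\rangle$. We claim that

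$$8P\le\Lambda\,\mathbb EU(\omega_N).\tag{2}$$

Let $\sigma_t$ be uniform signs, independent of each other and of the walk. By their orthogonality and Hölder's inequality,

$$\begin{aligned}P&=\mathbb E\sum_\iota\Big\langle\sum_t\sigma_tk'_{t,\iota},\sum_{t:\iota_t=\iota}\sigma_tu_t\Big\rangle\\&\le\Big(\mathbb E\sum_\iota\Big\|\sum_t\sigma_tk'_{t,\iota}\Big\|_*^{q'}\Big)^{1/q'}\Big(\mathbb E\sum_\iota\Big\|\sum_{t:\iota_t=\iota}\sigma_tu_t\Big\|^q\Big)^{1/q}.\end{aligned}$$

Given the walk, the inner sums in the second factor are independent and symmetric. Multiplying them by new signs does not change their joint law. So the cotype inequality bounds this factor by $C\|\sum_t\sigma_tu_t\|_{L^q}$.

We may replace $\sigma_t$ by $\sigma_t\varepsilon_t$, again without changing the law. For fixed $\sigma$, the sum $\sum_t\sigma_t\varepsilon_tu_t$ is a transform of the martingale $x_N-x_0$, with multiplier $\sigma_t$ on $\varepsilon_tu_t$ and $0$ on $\varepsilon'_tu'_t$. Thus the second factor is at most

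$$C\beta\|x_N-x_0\|_{L^q}\le2C\beta\|x_N\|_{L^q}.$$

The same argument in $X^*$, for each $\iota$ and with $\varepsilon'_t$ in place of $\varepsilon_t$, bounds the first factor by $2\beta(\mathbb E|\mathbf h_N|^{q'})^{1/q'}$. Young's inequality gives (2).

Now define

$$R(\omega):=\inf\big\{2\Lambda\,\mathbb EU(\omega_N)-8P\ :\ \text{walks from }\omega\big\}.\tag{3}$$

The empty walk gives $R\le2\Lambda U$. Inequality (2) and Jensen's inequality give $R\ge\Lambda U$.

Let $v=(u,\mathbf k)$, $v'=(u',\mathbf k')$ and $\iota\in I$. Take one step with these directions and this label, then continue with nearly optimal walks from the four endpoints, padded with zero steps. This shows that

$$\mathbb ER(\omega+\varepsilon v+\varepsilon'v')\ge R(\omega)+8|\langle k'_\iota,u\rangle|.\tag{4}$$

The absolute value is allowed because the left side is unchanged when $v$ is replaced by $-v$. Taking $v'=0$ shows that $R$ is midpoint convex. It is locally bounded, so it is convex.

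**Lemma 7.** *Let $D$ be $R$ plus an affine function, with $D\ge0$ and $D(\omega)=0$. Then, for all $v,v',\iota$ as above,*

$$D(\omega+v)+D(\omega+v')\ge2|\langle k'_\iota,u\rangle|.$$

*Proof.* The function $D$ also satisfies (4). We apply it at $\omega+(v+v')/4$ with directions $v/4$ and $v'/4$. Using $D\ge0$ and $D(\omega)=0$, we get

$$\tfrac14\Big[D\big(\omega+\tfrac v2\big)+D\big(\omega+\tfrac{v'}2\big)+D\big(\omega+\tfrac{v+v'}2\big)\Big]\ge\tfrac12|\langle k'_\iota,u\rangle|.$$

By convexity, the bracket is at most $D(\omega+v)+D(\omega+v')$. ∎

### A.2 The Ghost Iteration

In every round, define $\hat x_l$, $a_l$ and $b_l:=\hat x_l-\bar x$ by step 3 for *all* $l\in[n]$. These vectors are determined before $i$ and $j$ are drawn. Our Lyapunov function is $\Psi:=\Phi-\langle S,x^\star\rangle$, and $\Psi^0=-\min R=0$.

Fix a round, and mark the next one by a superscript $+$. Let $\omega=(\bar x,\mathbf h)$, and write the next maximizer as $\omega^+=\omega+(u,\mathbf k)$. By the definitions of $\Phi$ and $D$,

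$$\Phi^+-\Phi=\frac12\sum_{(l,s)\in\{(i,1),(j,2)\}}\Big[\langle a_l,\bar x+u\rangle-\langle h_{l,s}+k_{l,s},b_l\rangle-D(\omega^+)\Big].$$

Since $\phi(u)\le\frac12D(\omega^+)$ and $a_l\in\partial\phi(b_l)$, we have

$$\langle a_l,u\rangle-\tfrac12D(\omega^+)\le\langle a_l,b_l\rangle-\phi(b_l).$$

Next, apply Lemma 7 with $\omega+v'=\omega^+$, and with $\omega+v$ attaining the minimum that defines $\phi(b_l)$. This gives

$$-\langle k_{l,s},b_l\rangle-\tfrac12D(\omega^+)\le\phi(b_l).$$

Hence every bracket is at most $\langle a_l,\hat x_l\rangle-\langle h_{l,s},b_l\rangle$.

We now take the expectation over $i$ and $j$. Because $\sum_l\bar h_l=0$, we have $\sum_l\langle\bar h_l,b_l\rangle=\sum_l\langle\bar h_l,\hat x_l-x^\star\rangle$. Therefore

$$\mathbb E\Psi^+-\Psi\le\frac1n\sum_l\langle a_l-\bar h_l,\hat x_l-x^\star\rangle\le-\frac\gamma n\sum_l\big(f_l(\hat x_l)-f_l(x^\star)\big).\tag{5}$$

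To bound the final value $\Psi^T$ from below, let $\mathbf z$ be the final memory and set

$$\rho:=\max_{\mathbf k\in\mathcal H,\,|\mathbf k|\le1}\langle\mathbf k,\mathbf z\rangle=\min_{y\in X}\Big(\sum_\iota\|z_\iota-y\|^q\Big)^{1/q}.$$

The equality is the duality between subspaces and quotients. Test the definition of $\Phi$ at $x^\star$ and at $c$ times the maximizing $\mathbf k$, where $c\ge0$. Since $R\le2\Lambda U$,

$$\Psi^T\ge c\rho-2\Lambda\big(1/q+c^{q'}/q'\big).$$

We choose $c=(\rho/\|\rho\|_{L^q})^{q-1}$, or $c=0$ if $\rho$ vanishes almost surely. This gives $\mathbb E\Psi^T\ge\|\rho\|_{L^q}-2\Lambda$.

Let $\tilde x_l$ be the average over the rounds of the ghost answers $\hat x_l$. Summing (5) and using convexity, we obtain

$$\gamma T\,\mathbb E\Big[\frac1n\sum_lf_l(\tilde x_l)-f(x^\star)\Big]+\|\rho\|_{L^q}\le2\Lambda.\tag{6}$$

### A.3 From the Ghosts to the Output

Let $i_{t,s}$ be the client in seat $s$ at round $t$, and define

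$$\xi^t_{l,s}:=\tfrac12\big(\tfrac1n-\mathbf 1\{i_{t,s}=l\}\big)b_l^t,\qquad N_l:=\sum_t\xi^t_{l,1}=z_{l,1}+\frac1{2n}\sum_tb_l^t.$$

If we reveal the two seats one after the other, then $\xi^0_{l,1},-\xi^0_{l,2},\xi^1_{l,1},-\xi^1_{l,2},\dots$ is a martingale difference sequence. Its sum is $z_{l,1}-z_{l,2}$, and $N_l$ is its transform by $1,0,1,0,\dots$. Hence

$$\mathbb E\sum_l\|N_l\|^q\le\beta^q\,\mathbb E\sum_l\|z_{l,1}-z_{l,2}\|^q\le(2\beta)^q\,\mathbb E\rho^q.$$

Moreover,

$$T(\tilde x_l-\tilde x)=\sum_t\big(b_l^t-b^t_{i_{t,1}}\big)=2n\Big(N_l-z_{l,1}+\frac1n\sum_{l'}z_{l',1}\Big).$$

With $y$ attaining the minimum in the definition of $\rho$, Hölder's inequality yields

$$\frac Tn\,\mathbb E\sum_l\|\tilde x_l-\tilde x\|\le2\,\mathbb E\sum_l\|N_l\|+4\,\mathbb E\sum_l\|z_{l,1}-y\|\le8\beta n^{1-1/q}\|\rho\|_{L^q}.$$

The right side equals $\|\rho\|_{L^q}/\gamma$. Since $f_l(\tilde x)\le f_l(\tilde x_l)+\|\tilde x_l-\tilde x\|$, inequality (6) gives

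$$\mathbb Ef(\tilde x)-f(x^\star)\le\frac{2\Lambda}{\gamma T}=\frac{512\,C\beta^3n^{1-1/q}}T.\qquad∎$$

## B Proof of Theorem 2

Splitting a chain between two clients follows [4], and using many independent pairs follows [26]. Our chains are made of partial sums, a form that will also serve on the simplex.

**Reduction.** Scale the embedding $A$ so that $\frac12\|x\|\le\|Ax\|\le\|x\|$. Let $\mathcal X_0$ be the product of $m$ Euclidean unit balls, and $\mathcal X:=m^{-1/q}A\mathcal X_0$. Suppose that $g$ is convex on $\mathcal X_0$, depends on one block only, and is 1-Lipschitz in that block. Then $m^{-1/q}Ax\mapsto\frac12m^{-1/q}g(x)$ is convex and 1-Lipschitz on $\mathcal X$. So we work on $\mathcal X_0$, and multiply the error by $\frac12m^{-1/q}$ at the end.

**The instance.** Let $J:=2\lceil T/m\rceil\le4T/m$, $\tau:=1/(4J^2)$ and $N:=32(T+1)mJ^4$, so that $JN\le k$. In block $a$, let $v_{a,1},\dots,v_{a,J}$ have fixed disjoint supports of size $N$, with independent uniform entries $\pm N^{-1/2}$. Put $s_{a,j}:=J^{-1/2}\sum_{l\le j}v_{a,l}$ for $0\le j\le J$. The two clients of pair $a$ hold

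$$g_a^{\rm odd}(x):=\max\Big\{-\frac1J,\ \max_{j\text{ odd}}\big(\langle s_{a,j},x_a\rangle-j\tau\big)\Big\},$$

$$g_a^{\rm even}(x):=\max_{j\text{ even}}\big(-\langle s_{a,j},x_a\rangle-j\tau\big).$$

If $n$ is odd, the last client holds zero. These functions are convex and 1-Lipschitz. The piece $j=0$ shows that $g_a^{\rm even}\ge0$, so the sum of each pair is at least $-1/J$. This value is attained at $x_a=J^{-1/2}\sum_j(-1)^jv_{a,j}$.

**A simulation.** Each pair has a level $\ell_a$, initially zero. The vectors $v_{a,j}$ with $j\le\ell_a$ are said to be revealed. When a client of pair $a$ is called, we increase $\ell_a$ by one if $\ell_a<J$ and its parity differs from that of the client. We then answer using the truncated function, which omits the pieces $j>\ell_a$.

In this simulation, the unrevealed vectors are independent of the past. Call a run *good* if every returned point $x$, and also the output, satisfies

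$$|\langle s_{a,j}-s_{a,j-1},x_a\rangle|<\tau\quad\text{for all }(a,j)\text{ unrevealed at that time}.\tag{7}$$

Each of these inner products has conditional mean zero and variance at most $1/(JN)$. By Chebyshev's inequality, a run fails to be good with probability at most $(T+1)m/(N\tau^2)=1/2$.

In a good run, every omitted piece is strictly below piece $\ell_a$ at the returned point. The true function therefore agrees with the truncated one near that point, and dominates it everywhere. So the two functions give the same least-norm minimizer, value and subdifferential. By induction, the simulation coincides with the real run.

**The error.** At most $T/J\le m/2$ pairs reach level $J$. For every other pair, pieces $J-1$ and $J$ together with (7) show that the sum at the output is at least $-2J\tau=-1/(2J)$. Since $m\ge n/3$, the error of a good run is at least $m/(4nJ)\ge1/(12J)$.

After rescaling, the expected error is at least

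$$\frac{m^{-1/q}}{48J}\ge\frac{m^{1-1/q}}{192\,T}\ge\frac{n^{1-1/q}}{576\,T}.$$

This holds on average over the instance, and hence for some instance. ∎

## C Proof of Theorem 5

By induction, $0<\bar x\le w\le1$ and $\sum_lz_l=0$. Hence $\sum_lh_l=0$.

### C.1 Local Training

For a client $l$, let

$$Q(x):=\gamma\big(f_l(x)-f_l(x^\star)\big)-\langle h_l,x-x^\star\rangle+\tfrac12\mathrm{KL}(x|\bar x).$$

We show that, given the state at the start of the round,

$$\mathbb EQ(\hat x_l)\le\mathbb E\langle x^\star,\log(\hat x_l/\bar x)\rangle+4\alpha\gamma^2.\tag{8}$$

For $\alpha=0$, this follows from the three-point inequality for Bregman proximal steps. For $\alpha>0$, we combine anchored local steps, as in [15], with geometric stopping, as in [7, 16].

The point $x^{\ell+1}$ minimizes $2\alpha\langle\gamma g^\ell-h_l,x\rangle+\alpha\mathrm{KL}(x|\bar x)+\mathrm{KL}(x|x^\ell)$ over the simplex. With $K_\ell:=\mathrm{KL}(x^\star|x^\ell)$, the three-point identity reads

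$$2\alpha\langle\gamma g^\ell-h_l,x^{\ell+1}-x^\star\rangle+\alpha\mathrm{KL}(x^{\ell+1}|\bar x)+\mathrm{KL}(x^{\ell+1}|x^\ell)=\alpha K_0+K_\ell-(1+\alpha)K_{\ell+1}.$$

Put $\Delta:=\|x^{\ell+1}-x^\ell\|_1$. Unbiasedness and the Lipschitz bounds give

$$\mathbb E[f_l(x^{\ell+1})-f_l(x^\star)]\le\mathbb E[\langle g^\ell,x^{\ell+1}-x^\star\rangle+2\Delta].$$

Pinsker's inequality gives $4\alpha\gamma\Delta-\mathrm{KL}(x^{\ell+1}|x^\ell)\le8\alpha^2\gamma^2$. Thus

$$2\alpha\,\mathbb EQ(x^{\ell+1})\le\alpha K_0+\mathbb EK_\ell-(1+\alpha)\mathbb EK_{\ell+1}+8\alpha^2\gamma^2.$$

We sum over $\ell\ge0$ with weights $\alpha(1-\alpha)^\ell$. The sums converge, since $K_\ell$ grows at most linearly. Using $\sum_\ell\alpha(1-\alpha)^\ell\,\mathbb EK_\ell=\alpha K_0+(1-\alpha)\mathbb EK_L$, we get $\mathbb EQ(x^L)\le K_0-\mathbb EK_L+4\alpha\gamma^2$, which is (8).

### C.2 The Running Maximum

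This step is inspired by pathwise proofs of Doob's inequality [1]. Considering the cases $\lambda y_k\le w_k$ and $\lambda y_k>w_k$ shows that $\bar x^+w^+=\lambda yw$. Also, $\bar x_k^+=w_k^+$ whenever $w_k^+>w_k$. Consequently, $\|w^+-w\|_1\le1$ and

$$\lambda=\sum_k\bar x_k^+\frac{w_k^+}{w_k}\ge1+\|w^+-w\|_1.$$

So $\log\lambda\ge\frac12\|w^+-w\|_1$. Define $V:=-\langle x^\star,\log(\bar xw)\rangle+\frac12\|w\|_1$. By concavity of the logarithm,

$$V^+-V\le-\langle x^\star,\log(y/\bar x)\rangle\le-\tfrac12\big\langle x^\star,\log(\hat x_i/\bar x)+\log(\hat x_j/\bar x)\big\rangle.\tag{9}$$

### C.3 The Control Variates

We generate ghost outputs $\hat x_l$ for all clients before drawing the pair, and write $\mathbb E'$ for the expectation over the pair alone. Let $\delta_l:=\mathbf 1\{l\in\{i,j\}\}(y-\hat x_l)$. Then

$$\mathbb E'\delta_l=\frac1n\Big(\frac1n\sum_{l'}\hat x_{l'}-\hat x_l\Big).\tag{10}$$

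Define $\zeta_l:=\delta_l-\frac1n(y-\bar x)$ and $\xi_l:=\zeta_l-\mathbb E'\zeta_l=\delta_l-\frac1n(y-\hat x_l)$. Let $M_l$ start at zero and increase by $\eta\xi_l$ in each round. Finally, set

$$e_k:=\big((\hat x_{i,k}-\bar x_k)^2+(\hat x_{j,k}-\bar x_k)^2\big)^{1/2}.$$

We have $e_k^2=|\delta_{\cdot k}|^2+2(y_k-\bar x_k)^2$ and $\sum_l\delta_l=0$. So both $|\delta_{\cdot k}|$ and $|\zeta_{\cdot k}|$ are at most $e_k$.

For $c>0$ and $v\in\mathbb R^n$, consider the Huber function

$$F_c(v):=\max_{|u|\le r}\ \langle u,v\rangle-\frac c2|u|^2.$$

It is nonincreasing in $c$. Its gradient $v/\max(c,|v|/r)$ is $1/c$-Lipschitz and has norm at most $r$. So its first-order Taylor remainder, for an increment of length $t$, is at most the convex function

$$H_c(t):=\int_0^t\min(s/c,2r)\,ds\le\min\big(t^2/(2c),\,2rt\big).$$

Define $W:=\eta^{-1}\sum_k[F_{w_k}(z_{\cdot k})+F_{w_k}(M_{\cdot k})]$. We have $\nabla F_{w_k}(z_{\cdot k})=h_{\cdot k}$ and $\mathbb E'\xi=0$. By convexity, $\mathbb E'H_c(\eta|\xi_{\cdot k}|)\le\mathbb E'H_c(2\eta e_k)$. Using $w^+\ge w$, (10) and $\sum_lh_l=0$, we obtain

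$$\mathbb E'W^+-W\le-\frac1n\sum_l\langle h_l,\hat x_l-x^\star\rangle+\mathbb E'\sum_k\min\Big(\frac{5\eta e_k^2}{2w_k},\,6re_k\Big).\tag{11}$$

The scalar inequality $t\log(t/s)-t+s\ge(t-s)^2/(2\max(t,s))$ and the bound $\bar x\le w$ give

$$\mathrm{KL}(\hat x_i|\bar x)+\mathrm{KL}(\hat x_j|\bar x)\ge\sum_k\frac{e_k^2}{2(w_k+e_k)}\ge\frac14\sum_k\min\Big(\frac{e_k^2}{w_k},e_k\Big).$$

Both $5\eta/2$ and $6r$ are at most $1/16$. So the last term of (11) is at most $\frac1{2n}\sum_l\mathrm{KL}(\hat x_l|\bar x)$.

Combining (8), (9) and (11), the function $\Psi:=V+W$ satisfies

$$\mathbb E\Psi^+-\Psi\le-\frac\gamma n\sum_l\mathbb E\big[f_l(\hat x_l)-f_l(x^\star)\big]+4\alpha\gamma^2.\tag{12}$$

Initially, $\Psi^0=2\log d+\frac12\le3\log d$. At the end, $z_l-M_l=\frac{\eta T}n(\tilde x-\tilde x_l)$, where $\tilde x_l$ is the average of the ghost outputs of client $l$. Since $F_c(v)\ge r|v|-cr^2/2$, $V\ge\frac12\|w\|_1$ and $r^2/\eta\le\frac12$,

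$$\Psi^T\ge\frac r\eta\sum_k|z_{\cdot k}-M_{\cdot k}|\ge\frac{r}{\eta\sqrt n}\sum_l\|z_l-M_l\|_1=\frac{\gamma T}n\sum_l\|\tilde x-\tilde x_l\|_1.$$

We sum (12), and use the convexity and Lipschitz continuity of the $f_l$. This gives $\mathbb Ef(\tilde x)-f(x^\star)\le3\log d/(\gamma T)+4\alpha\gamma$, as claimed. ∎

## D Proof of Theorem 6

We concatenate about $\log d$ chains. Each one lives on a random half of the coordinates used by the previous one. Set

$$m:=\lfloor n/2\rfloor,\quad K:=\lfloor\tfrac18\log d\rfloor,\quad J:=2\Big\lceil\frac{8T}{mK}\Big\rceil,\quad B:=\lceil2\sqrt J\rceil+1\le4\sqrt J,$$

$$\delta:=\frac1{\sqrt{mJ}},\quad\Gamma:=\frac1{32J\sqrt m},\quad\tau:=\frac\Gamma{2KJ},\quad\theta:=d^{-1/4}.$$

For $C_0$ large enough, $K\ge1$ and $mKJ\le32T$. In particular, $1/\tau$ is bounded by a polynomial in $T$.

**The instance.** We define $s_{a,t}\in[-1,1]^d$ for $a\in[m]$ and $0\le t\le KJ$, independently across the coordinates. Each coordinate has independent uniform signs $v_{a,t}$, and $K-1$ fair coins shared by all pairs. It starts *live*, with $s_{a,0}=0$. The steps are grouped in $K$ stages of length $J$. On a live coordinate, step $t$ proceeds as follows.

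1. If $t$ opens a stage other than the first, toss the next coin. On tails, double the values of all pairs and freeze the coordinate forever. On heads, reset these values to zero.
2. If the coordinate is still live, add $v_{a,t}/(2B)$ to the value of each pair $a$ whose absolute value is less than $1/2$.

Every increment is bounded by one. The clients of pair $a$ hold

$$f_a^{\pm}(x):=\max_t\big(\pm\langle s_{a,t},\min(x,\theta)\rangle-t\tau\big)+\|(x-\theta)_+\|_1,$$

with odd $t$ for the sign $+$ and even $t$ for the sign $-$. A remaining client holds zero. In each coordinate, every piece has a slope in $[-1,1]$ followed by the slope $1$. So these functions are convex and 1-Lipschitz.

**A good solution exists.** Give coordinate $k$ the weight

$$L_k:=2^{K-1}\,\mathbf 1\{\text{all its coins are heads}\}\prod_{a,t}\big(1+(-1)^t\delta v_{a,t,k}\big).$$

Then $\mathbb EL_k=1$ and $\mathbb EL_k^2\le2^K(1+\delta^2)^{mKJ}\le d^{1/4}$. Under the law with density $L_k$, the coordinate stays live, and its signs are independent with means $(-1)^t\delta$.

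Under this law, let $P_j$ be the probability that the value of a pair has not reached $\pm1/2$ before step $j$ of a stage. The $P_j$ are nonincreasing, and Kolmogorov's maximal inequality gives $P_J\ge1-J/(B-1)^2\ge3/4$. If $t$ is step $j$ of its stage, then

$$\mu_t:=\mathbb E[L_ks_{a,t,k}]=\frac\delta{2B}\sum_{l=1}^j(-1)^lP_l.$$

The odd partial sums are nondecreasing, and the even ones are nonincreasing. Hence

$$\max_{t\text{ odd}}\mu_t-\min_{t\text{ even}}\mu_t=-\frac{\delta P_J}{2B}\le-3\Gamma.$$

Let $x^\circ:=L/\|L\|_1$. The averages $\frac1d\sum_kL_k$ and $\frac1d\sum_kL_ks_{a,t,k}$ have variance at most $d^{-3/4}$. Also, $\mathbb P(\max_kL_k>d\theta/2)\le4d^{-1/4}$. So, for $C_0$ large, with probability at least $3/4$, all these averages are within $\Gamma/4$ of their means and $x^\circ\le\theta$.

On this event, $|\langle s_{a,t},x^\circ\rangle-\mu_t|\le\Gamma/2$ for all $a$ and $t$. Therefore $f_a^+(x^\circ)+f_a^-(x^\circ)\le-2\Gamma$ for every pair.

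**The algorithm does not find it.** We use the simulation of Appendix B, with maximal level $KJ$ and one change. When a pair first enters a stage other than the first, we reveal the coins opening that stage, and raise all pairs to its first level.

Given the revealed variables, every unrevealed increment then has independent centered coordinates. Its inner product with $\min(x,\theta)$ has variance at most $\sum_k\min(x_k,\theta)^2\le\theta$. Thus the analogue of (7) fails with probability at most $(T+1)mKJ\theta/\tau^2$, which is at most $1/4$ for $C_0$ large. Outside this event, the simulation is the real run, as in Appendix B.

To reach the last level of a stage, some pair must be called at least $J-1\ge J/2$ times after the stage opens. Among the next $\lfloor T/K\rfloor$ calls, the number that go to a given pair is binomial, with mean at most $J/16$. It reaches $J/2$ with probability at most $(e/8)^{J/2}\le e^{-J/2}$. Hence some pair reaches level $KJ$ within $T$ calls with probability at most $Kme^{-J/2}$. This is at most $1/4$, because $J\ge256\log(n\log d)$.

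With probability at least $1/4$, none of the three failures occurs. Pieces $KJ-1$ and $KJ$ then show that every pair has sum at least $-2KJ\tau=-\Gamma$ at the output. Comparing with $x^\circ$, the error is at least $m\Gamma/n\ge\Gamma/3$. Finally, $\Gamma\ge\sqrt m\,K/(1024\,T)$, which proves the theorem. ∎
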